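# Learning Bounded Unions of Pattern Languages Over Automatic Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölzl, Jain and Stephan proved that bounded unions of pattern languages over finitely generated Abelian groups are explanatorily learnable. This article determines exactly which automatic groups, finitely generated or not, have this property. They are the groups with a normal subgroup $R$ of finite index such that every pattern whose exponent sums have greatest common divisor $n$ generates a finite union of cosets of $R^n$. For these groups the learners can be made iterative. The condition holds for all automatic Abelian groups. For a finitely generated automatic group it holds iff the commutator subgroup is finite, and otherwise not even single pattern languages are learnable. In general, no fixed bound on the number of patterns suffices to test the property. Finally, there is an automatic group whose pattern languages are explanatorily but not iteratively learnable, which answers a question of Hölzl, Jain and Stephan.

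## 1 Introduction

In Gold's model of explanatory learning (**Ex**-learning) [9], a learner receives an enumeration of an unknown language and has to settle, after finitely many revisions, on a correct description of it. The pattern languages of Angluin [2] are a standard test case for this model. Wright [23, 14] showed that their bounded unions are learnable, using a chain condition called finite elasticity. Case, Jain, Lange and Zeugmann [7] obtained learners for these unions which are iterative, that is, which remember only their current hypothesis. Stephan and Ventsov [20] related learnability to chain conditions in algebra.

Hölzl, Jain and Stephan [11] studied patterns over a group $G$ which is automatic in the sense of automatic structures. Let $\mathbf{Pat}(G)$ be the class of pattern languages over $G$, and $\mathbf{Pat}^m(G)$ the class of unions of at most $m$ of them. Their main positive result [11, Theorem 24] states that every $\mathbf{Pat}^m(G)$ is **Ex**-learnable, even iteratively, when $G$ is finitely generated and Abelian. They also treated the Prüfer groups, and showed that $\mathbf{Pat}(G)$ is unlearnable for three particular groups, among them the infinite dihedral group. For general automatic groups they reduced learnability to Angluin's tell-tale condition, without determining which groups satisfy it. These appear to be the strongest earlier results on the problem.

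Theorem 13 below replaces the hypothesis "finitely generated and Abelian" by a necessary and sufficient one. Call the greatest common divisor of the exponent sums of the variables the *degree* of a pattern. For any automatic group $G$, all classes $\mathbf{Pat}^m(G)$ are learnable iff, in each degree, only finitely many pattern languages contain the identity. This is also equivalent to the coset condition in the abstract, to finite elasticity of $\mathbf{Pat}(G)$, and to iterative learnability of all $\mathbf{Pat}^m(G)$. Theorem 14 deduces learnability for all automatic Abelian groups and a decidable dichotomy for finitely generated automatic groups.

Section 3 provides the required structure theory. Sections 4 and 5 treat groups with infinite and finite commutator subgroup, respectively, and Section 6 proves the main theorem. Section 7 constructs, for each prime $p$, an automatic group for which $\mathbf{Pat}^m$ is learnable iff $m<p$. The group for $p=2$ gives a negative answer to the question in [11, Section 7] whether **Ex**-learnability of $\mathbf{Pat}(G)$ implies iterative learnability.

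## 2 Preliminaries

The identity of a group $G$ is $\varepsilon$, its centre is $Z(G)$ and its commutator subgroup is $G'$. Let $[g,h]=g^{-1}h^{-1}gh$. For a subgroup $H$, let $H^n$ be the subgroup generated by the $n$-th powers of its elements, so $H^0=\{\varepsilon\}$.

A relation on strings is *automatic* if a finite automaton recognises it when reading the padded arguments in parallel. A group is automatic if its elements form a regular set of strings and the graph of multiplication is automatic. The identity is taken to be the empty string.

**Fact 1** ([5, 12]). *Relations first-order definable from automatic relations, also using "there are infinitely many", are effectively automatic, and such sentences are decidable. The value of an automatic function is longer than its longest argument by at most a constant.*

In particular, regular subgroups and quotients by regular normal subgroups are automatic.

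A *pattern* $\pi(x_0,\dots,x_k)$ is a product of variables, inverted variables and constants from $G$. Its language $L(\pi)$ is the set of its values $\pi(t)$, where $t=(t_0,\dots,t_k)$ ranges over tuples from $G$. A language *has degree* $n$ if some pattern of degree $n$ generates it; degree $0$ means that all exponent sums vanish. A language may have several degrees. Translates and conjugates of a language of degree $n$ have degree $n$.

Put $P_n=G^nG'$, and let $\mathcal L_n(G)$ be the class of languages of degree $n$ contained in $P_n$. Renaming or inverting a variable, or multiplying it by another variable or a constant, does not change a language. So Euclid's algorithm shows that every language of degree $n$ is a right translate of a member of $\mathcal L_n(G)$, and that each member of $\mathcal L_n(G)$ has a *normal* pattern
$$\pi=x_0^n\,\gamma(x_0,\dots,x_k),$$
where $\gamma$ has degree $0$ and takes values in $G'$. In particular, each member meets $G'$. Hence, if $G'$ is finite, then $\mathcal L_n(G)$ is finite iff only finitely many languages of degree $n$ contain $\varepsilon$.

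A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, possibly with pauses $\#$. A class is **Ex**-*learnable* if some recursive learner converges, on each text for each member $L$, to an index of $L$ in a uniformly recursive hypothesis space. The space is *class-preserving* if it consists of exactly the members of the class. A learner is *iterative* [22] if each hypothesis depends only on the preceding hypothesis and the current datum.

A *tell-tale* for $L$ in a class is a finite $D\subseteq L$ such that no member $L'$ satisfies $D\subseteq L'\subsetneq L$. The *tell-tale condition* requires every member to have one. A class has *finite elasticity* if there are no elements $g_0,g_1,\dots$ and members $L_1,L_2,\dots$ with $g_0,\dots,g_{j-1}\in L_j$ and $g_j\notin L_j$ for all $j\ge1$.

**Fact 2.**

(a) *A class with an* **Ex**-*learner, even a non-recursive one, satisfies the tell-tale condition* [1].

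(b) *If $G$ is automatic and $\mathbf{Pat}^m(G)$ satisfies the tell-tale condition, then it is* **Ex**-*learnable* [11, Theorem 8].

(c) *Finite elasticity implies the tell-tale condition and passes to the class of unions of at most $m$ members* [23, 14].

(d) *If a learner* **Ex**-*learns $L$, there is a finite sequence over $L\cup\{\#\}$, called a locking sequence, after which no data from $L$ change the hypothesis* [4].

The *second centre* of $G$ is the preimage of the centre of $G/Z(G)$. Call a subset of a group *small* if finitely many cosets of subgroups of infinite index cover it. Translates and finite unions of small sets are small.

**Fact 3** (see [19]).

(a) (Schur) *If $Z(G)$ has finite index $j$, then $|G'|$ is bounded in terms of $j$, and $x\mapsto x^j$ is a homomorphism into $Z(G)$.*

(b) *If $G$ has only finitely many commutators, then $G'$ is finite.*

(c) (Hall [10]) *If $G'$ is finite, then the second centre has finite index.*

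(d) (Neumann [15]) *A subgroup of finite index is not small.*

Note also that if $G'$ is finite, then the centraliser of each element has index at most $|G'|$.

## 3 The structure of automatic groups

For an automatic group, let $A_n$ be the set of elements of length at most $n$. Pad each element with infinitely many blanks. Its first $n$ symbols form its *$n$-prefix* and the remaining ones its *$n$-suffix*. The next lemma collects standard counting arguments.

**Lemma 4.** (a) *There is a constant $K$ such that, for all $n$, both $|A_{n+1}|$ and the number of $n$-prefixes are at most $K|A_n|$.*

(b) *For each automatic function there is a constant $K$ such that, for all $n$, fixing the $n$-prefixes of the arguments leaves at most $K$ possible $n$-prefixes of the value. The same holds for $n$-suffixes.*

**Proof.** (a) Let the padded alphabet have $s$ symbols and an automaton for the domain have $q$ states. Every $j$-prefix is that of an element of $A_{j+q}$. So there are at most $s^{q+1}|A_n|$ different $(n+1)$-prefixes, which gives both bounds.

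(b) Suppose two argument tuples have the same $n$-prefixes, and the automaton for the graph is in the same state after $n$ steps on both. Splicing the two runs at position $n$ gives an accepting run. Since values are unique, the two values have the same $n$-prefix. Suffixes are treated symmetrically. □

The *FC-centre* of a group is the normal subgroup of elements with finitely many conjugates. The following proposition strengthens the theorem of Nies and Thomas [17] that finitely generated subgroups of automatic groups are Abelian by finite. Its proof uses the classical device of taking a vector of minimal norm; compare the results of Bergman and Lenstra [3] on subgroups close to their conjugates.

**Proposition 5.** *The FC-centre $F$ of an automatic group $G$ has finite index.*

**Proof.** Let $K$ satisfy Lemma 4, with (b) applied to the product of three elements. Choose $c$ such that, for all $n$, products of two elements of $A_n\cup A_n^{-1}$ lie in $A_{n+c}$. Put $B=A_{n+c}$.

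For every $x\in G$, the elements of $A_nxA_n$ have at most $K$ different $n$-suffixes, so $|A_nxA_n|\le K^2|A_n|$. Hence some element $a_0xb_0$ has at least $|A_n|/K^2$ representations $axb$ with $a,b\in A_n$. These give distinct elements $a_0^{-1}a=xb_0b^{-1}x^{-1}$. Thus
$$|B\cap xBx^{-1}|\ge\delta|B|,\qquad\text{where }\delta=K^{-c-2}.$$

Consider the closed convex hull in $\ell^2(G)$ of the indicator functions of the sets $xBx^{-1}$. Its unique element $\varphi$ of minimal norm is invariant under conjugation. Being square-summable, it vanishes outside $F$. Since $0\le\varphi\le1$ and $\sum_{g\in B}\varphi(g)\ge\delta|B|$, it follows that $|B\cap F|\ge\delta|B|$.

If $g_1,\dots,g_r$ lie in distinct cosets of $F$, then for large $n$ the sets $g_i(B\cap F)$ are disjoint subsets of $A_{n+2c}$. Therefore $r\le K^c/\delta$. □

**Proposition 6.** *In an automatic group $G$, every element of $G'$ is a product of boundedly many commutators. Hence $G'$ is a pattern language.*

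**Proof.** The FC-centre $F$ is automatic. For $n\in\mathbb Z$ let $B_n=F\cap A_{c\max(n,0)}$, and let $C_n$ be the centraliser of $B_n$ in $F$. For suitable constants $c$ and $K$:

- $B_{n+1}$ contains all products of two elements of $B_n\cup B_n^{-1}$ and all conjugates of elements of $B_n$;
- $|B_{n+1}|\le K|B_n|$;
- $F=B_{n+1}C_n$.

For the conjugates, apply Fact 1 to the function giving the length-lexicographically last conjugate. For the third item, note that the centraliser of $F\cap A_n$ has finite index in $F$. Let $\ell(n)$ be least such that $A_{\ell(n)}$ meets all its cosets in $F$. Then $0^n\mapsto0^{\ell(n)}$ is automatic, so $\ell(n)\le n+O(1)$.

Given $x\in F$, choose $p_n\in B_{n+1}$ with $x\in p_nC_n$, taking $p_0=\varepsilon$ and $p_n=x$ for large $n$. Then $p_n^{-1}p_{n+1}\in B_{n+3}\cap C_n$. So $F$ is generated by the sets $W_n$, $n\ge0$, where $W_n$ consists of the conjugates in $F$ of elements of $B_{n+3}\cap C_n$. One has $W_n\subseteq B_{n+4}\cap C_{n-1}$. In particular, $W_n$ and $W_j$ commute elementwise if $j\ge n+5$.

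If $w,w'\in W_n$ and $wB_{n-3}$ meets $w'B_{n-3}$, then $w^{-1}w'\in B_{n-2}\cap C_{n-1}$. This element is central in $F=B_{n-1}C_{n-2}$. As $W_nB_{n-3}\subseteq B_{n+5}$, the set $W_n$ meets at most $K^8$ cosets of $Z(F)$.

Let $H_n$ be the subgroup generated by $W_n\cup\dots\cup W_{n+4}$; it is normal in $F$. Choose elements $w_1,\dots,w_s$ of this union representing all cosets of $Z(F)$ that it meets, with $s\le5K^8$. The group $H_n$ permutes these cosets by conjugation. The kernel $Y$ has index at most $s!$ and satisfies $[Y,H_n]\subseteq Z(F)$. Hence $[Y,H_n]$ is the product of the $s$ groups $\{[y,w_i]:y\in Y\}$, and by Fact 3(a) it has bounded index in $H_n'$. So there is an $r$, independent of $n$, such that each element of $H_n'$ is a product of $r$ commutators from $H_n$.

The group $F'$ is the product of the normal subgroups $H_n'$. Distinct groups $H_n,H_j$ with $n\equiv j\pmod 9$ commute elementwise, and a product of commutators from mutually commuting subgroups is a single commutator. Thus $9r$ commutators suffice for $F'$.

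Modulo $F'$, the group $[F,G]$ is the product of the groups $\{[f,t]:f\in F\}$, where $t$ runs through a finite transversal of $F$. Finally, $G'/[F,G]$ is finite by Fact 3(a). □

For torsion-free groups, the next proposition is due to Braun and Strüngmann [6], building on Tsankov [21]. The proof below works with digits and carries and also covers torsion. For a set $\Pi$ of primes, a *$\Pi$-number* is a product of primes from $\Pi$, and a *$\Pi$-group* is a group whose element orders are $\Pi$-numbers.

**Proposition 7.** *Let $(A,+)$ be an automatic Abelian group with torsion subgroup $T$. There are a finitely generated free Abelian subgroup $B$ and a finite set $\Pi$ of primes such that $A/B$ is a $\Pi$-group. Moreover, $MT$ is divisible for some $M\ge1$.*

**Proof.** Fix a deterministic automaton for the padded domain. Call a word *canonical* if it is lexicographically first among the words of its length leading to the same state. Prefixes of canonical words are canonical. Let $V_n$ be the set of elements with canonical $n$-prefix, and put $H_n=V_n-V_n$. Then $A=H_0\supseteq H_1\supseteq\cdots$, and each $H_n$ contains $0$.

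Replacing prefixes by canonical ones shows that $|V_n\cap A_j|\ge s^{-n}|A_j|$ for $j\ge n$, where $s$ is the size of the alphabet. If $g_1,\dots,g_r$ have pairwise differences outside $H_n$, then for large $j$ the sets $g_i+(V_n\cap A_j)$ are disjoint subsets of $A_{j+O(1)}$. So $r=O(s^n)$, and finitely many translates of $H_n$ cover $A$. The least $\ell$ with $A=A_\ell+H_n$ is, in unary, an automatic function of $n$. Hence $A=A_{n+c}+H_n$ for a constant $c$.

Choose $p_n(x)\in A_{n+c}$ with $x-p_n(x)\in H_n$, taking $p_0(x)=0$ and $p_n(x)=x$ for large $n$. Define digits and carries by
$$d_n(x)=p_{n+1}(x)-p_n(x),\qquad c_n(x,y)=p_n(x)+p_n(y)-p_n(x+y).$$
For a constant $c'$, both lie in $X_n=A_{n+c'}\cap(H_n+H_n+H_n)$, and
$$c_{n+1}(x,y)-c_n(x,y)=d_n(x)+d_n(y)-d_n(x+y).\tag{1}$$
By Lemma 4(b), the elements of $X_n$ have boundedly many $n$-prefixes. So $|X_n|\le k$ for a constant $k$.

List $X_n$ length-lexicographically as $x_{n,1},\dots,x_{n,k}$, filling up with zeros. Let $\widehat A$ be the Abelian group with formal generators $e_{n,i}$ standing for the $x_{n,i}$. Its *relations of level $n$* are those sums of at most five terms $\pm e_{n,i}$, $\pm e_{n+1,i}$ whose value in $A$ is $0$. Send $x\in A$ to the sum over $n$ of the generators of level $n$ standing for $d_n(x)$. Summing (1) over $n$ shows that this is a homomorphism $A\to\widehat A$. It is injective, since evaluation recovers $x$.

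By Fact 1, each of the finitely many possible relations holds at an ultimately periodic set of levels. Let $q$ be a common period from level $n_0$ on. Let $U$ be the group with the same generators and only the relations of levels $n\ge n_0$. Define an endomorphism $S$ of $U$ by $Se_{n,i}=e_{n+q,i}$ for $n\ge n_0$ and $Se_{n,i}=0$ otherwise. Then $U$ is a finitely generated $\mathbb Z[S]$-module, and $\widehat A=U/\Lambda_0$ for a finitely generated subgroup $\Lambda_0$. Thus $A\cong\Lambda/\Lambda_0$ for a subgroup $\Lambda$ of $U$. Automatic Abelian groups have finite torsion-free rank [13], so $\Lambda$ has too.

The torsion subgroup of $U$ is a finitely generated submodule and so has finite exponent. By generic freeness [8, Theorem 14.4], a finitely generated $\mathbb Z[S]$-module becomes free over $\mathbb Z[1/e]$ after inverting a suitable integer $e\ge1$. Take such an $e$ which also annihilates the torsion of $U$. Then $e\Lambda$, which is isomorphic to $\Lambda$ modulo torsion, embeds in a free $\mathbb Z[1/e]$-module. Having finite rank, it embeds in some $\mathbb Z[1/e]^r$.

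The group $(\mathbb Z[1/e]/\mathbb Z)^r$ satisfies the descending chain condition on subgroups. Hence so does $eA/B$ for some finitely generated $B\le eA$, which can be made free by passing to finite index. So $A/B$ is a $\Pi$-group for a finite $\Pi$. As $eT$ embeds in $eA/B$, the chain of groups $j!\,eT$ becomes constant, and its final value is divisible. □

## 4 Groups with infinite commutator subgroup

The negative results in [11, Theorems 9 and 18] use ascending chains of finite pattern languages in particular groups. The preceding section allows this idea to be used in general.

**Theorem 8.** *Let $G$ be automatic with $G'$ infinite. Then infinitely many languages of degree $0$ contain $\varepsilon$, and some $\mathbf{Pat}^m(G)$ violates the tell-tale condition. If $G$ is finitely generated, one can take $m=1$.*

**Proof.** Let $B$ be any normal subgroup of finite index contained in the FC-centre; one exists by Proposition 5. Put $N=[B,G]$. By Fact 3(a), $m=|G':N|$ is finite, so $N$ is infinite.

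For $b\in B$, the patterns $[b,y]$ and $[y,b]$ generate finite subsets of $N$ containing $\varepsilon$. List these patterns, each infinitely often and always with a fresh variable. The products of the initial segments of the list generate an ascending chain of finite languages of degree $0$ with union $N$. Taking $m$ translates gives an ascending chain of finite members of $\mathbf{Pat}^m(G)$ with union $G'$. So $G'$, which is a pattern language by Proposition 6, has no tell-tale in $\mathbf{Pat}^m(G)$.

If $G$ is finitely generated, it has an Abelian normal subgroup of some finite index $e$ [18]. Take $B=G^e$. This group is Abelian, has finite index and is generated by finitely many $e$-th powers, so $B=L(x_1^e\cdots x_r^e)$ for some $r$. Now $N$ is the product of the groups $\{[b,t]:b\in B\}$, with $t$ in a transversal of $B$. Hence $N$ is itself a pattern language, and it has no tell-tale in $\mathbf{Pat}(G)$. □

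## 5 Groups with finite commutator subgroup

Finiteness of $G'$ does not suffice for learnability, as Example 15 will show. The finer analysis needs a lemma on bilinear maps.

A *pairing* is a map $\beta:U\times V\to C$ into a finite Abelian group which is a homomorphism in each argument. Its left kernel consists of the $u$ with $\beta(u,V)=\{\varepsilon\}$; the right kernel is defined symmetrically. One kernel has finite index iff the other does, and then $\beta$ has *finite rank*. Replacing $U$ or $V$ by a subgroup of finite index does not affect this property.

**Lemma 9.** *If $\beta$ has infinite rank, there is a nontrivial subgroup $N\le C$ such that:*

(a) *$\beta(U_0,V)\subseteq N$ for some subgroup $U_0$ of finite index in $U$;*

(b) *for each subgroup $U_1$ of finite index in $U$ and each homomorphism $\alpha:U_1\to C$, all $v$ outside a small subset of $V$ satisfy $N\subseteq\{\alpha(u)\beta(u,v):u\in U_1\}$.*

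**Proof.** The characters $\chi$ of $C$ for which $\chi\circ\beta$ has finite rank form a proper subgroup $\Xi$ of the character group. So $N=\bigcap_{\chi\in\Xi}\ker\chi$ is nontrivial. Intersecting the left kernels of these pairings gives (a).

The set of values in (b) is a subgroup of $C$. If it does not contain $N$, it is annihilated by some $\chi\notin\Xi$. For fixed $\chi$, the $v$ for which this happens lie in one coset of the right kernel of $\chi\circ\beta$ on $U_1\times V$. That kernel has infinite index. □

The idea of the next proof is as follows. Tell-tales force a typical pattern to be almost linear in its variables. Infinitely many such patterns would then allow a language to be altered away from any given finite set.

**Proposition 10.** *Let $G$ be any group with $G'$ finite such that every $\mathbf{Pat}^m(G)$ satisfies the tell-tale condition. Then every $\mathcal L_n(G)$ is finite.*

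**Proof.** The case $n=0$ is clear. Fix $n\ge1$ and use induction on $|G'|$. Let $Y$ be the second centre and $C=[Y,G]\le Z(G)\cap G'$. For each integer $e$, the map $\beta_e(h,g)=[h,g]^e$ is a pairing $Y\times G\to C$.

Let $\Omega$ be the kernel of the surjective homomorphism $G\to P_n/G'$, $x\mapsto x^nG'$. For $L\subseteq P_n$ put $L_x=L\cap x^nG'$. If $L$ has the normal pattern $\pi$, then $L_x=\{\pi(t):t_0\in x\Omega\}$.

Let $N\le C$ be nontrivial. Preimages of members of $\mathbf{Pat}^m(G/N)$ belong to $\mathbf{Pat}^{m|N|}(G)$, so $G/N$ inherits the hypothesis. By induction there are only finitely many sets $LN$ with $L\in\mathcal L_n(G)$. Call $L\in\mathcal L_n(G)$ *rigid* if $LN\ne L$ for all nontrivial $N\le C$. Suppose, for a contradiction, that $\mathcal L_n(G)$ is infinite. Then infinitely many of its members are rigid. Let $L$ be any of them, with normal pattern $\pi=x_0^n\gamma$.

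*Step 1: for nontrivial $N\le C$, the set $X_N=\{x:L_xN\ne L_x\}$ is not small.*

The group $P_n$ permutes the finitely many sets $L'N$, $L'\in\mathcal L_n(G)$, by left multiplication. So the stabiliser of $LN$ has finite index in $P_n$. Let $D$ be a tell-tale for $LN$ in $\mathbf{Pat}^{|N|}(G)$. For $g$ in the stabiliser, $g^{-1}L\subsetneq LN$, so $gD$ meets $LN\setminus L$. Thus finitely many translates of $LN\setminus L$ cover $P_n$. Pulling back along $x\mapsto x^nG'$, finitely many translates of $X_N$ cover $G$. Now apply Fact 3(d).

*Step 2: let a pairing $\beta:U\times G\to C$ have finite rank on $U\times\Omega$. Suppose a finite set of homomorphisms $U\to C$ contains, for each $t$, an $\alpha$ with $\pi(t)\alpha(u)\beta(u,t_0)\in L$ for all $u\in U$. Then $\beta$ has finite rank.*

Otherwise take $N$ from Lemma 9. Let $E$ be the set of $x$ such that $N\not\subseteq\{\alpha(u)\beta(u,x):u\in U\}$ for one of the given $\alpha$. This set is small and is a union of cosets of the right kernel. That kernel meets $\Omega$ in a subgroup of finite index in $\Omega$, so $E\Omega$ is small. But $X_N\subseteq E\Omega$, contradicting Step 1.

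*Step 3: changing one argument.*

Collecting commutators writes
$$\gamma=a\cdot\prod_i[x_i,a_i]\cdot\prod_{i<j}[x_i,x_j]^{n_{ij}}\cdot w,$$
where $a,a_i\in G$ and $w$ is a product of triple commutators of patterns. As $Y$ centralises $G'$ and $[Y,G]$ is central, multiplying an argument by an element of $Y$ does not change $w$. Put $n_{ji}=-n_{ij}$ and $\ell_i(t)=a_i\prod_{j\ne i}t_j^{n_{ij}}$. For $h\in Y$,
$$\text{replacing }t_i\text{ by }t_ih\text{ multiplies }\gamma(t)\text{ by }[h,\ell_i(t)].\tag{2}$$

Since $Y/C$ is Abelian, $\{u\in Y:u^n\in C\}$ is a subgroup of finite index in $\Omega$. Choose in it a subgroup $\Omega_1$ of finite index for which the finite set $\Theta=\{u^n:u\in\Omega_1\}$ is minimal. Given $t$, each element of $\Theta$ is then the $n$-th power of some $u\in\Omega_1$ commuting with all $t_i$ and all constants of $\pi$. Replacing $t_0$ by $t_0u$ multiplies $\pi(t)$ by $u^n$. So $L\Theta\subseteq L$, and rigidity gives $\Theta=\{\varepsilon\}$.

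Put $d=n(n-1)/2$. The identity $(xu)^n=x^nu^n[u,x]^d$ holds for $u\in Y$. It shows that $\beta_d$ is trivial on $\Omega_1\times\Omega_1$ and that, for $u\in\Omega_1$,
$$\text{replacing }t_0\text{ by }t_0u\text{ multiplies }\pi(t)\text{ by }[u,t_0^d\,\ell_0(t)].\tag{3}$$

*Step 4: every $\beta_{n_{ij}}$ has finite rank on $Y\times G$.*

By antisymmetry, assume $i\ge1$. Put $V=Y$ if $j\ge1$ and $V=\Omega_1$ if $j=0$. Suppose $\beta_{n_{ij}}$ has infinite rank on $Y\times V$, and take $N$ from Lemma 9. Fix $t$. By (2) and (3), the $h\in V$ for which replacing $t_j$ by $t_jh$ preserves $\pi(t)$ form a subgroup of finite index. By Fact 3(d) and Lemma 9(b), one of them satisfies $N\subseteq[Y,\ell_i(t)h^{n_{ij}}]$. Varying $t_i$ after this replacement gives $\pi(t)N\subseteq L$. As $t$ was arbitrary, this contradicts rigidity.

This proves the claim for $i,j\ge1$. Consequently, for $i\ge1$, only finitely many homomorphisms $h\mapsto[h,\ell_i(t)t_0^{-n_{i0}}]$ on $Y$ arise as $t$ varies. It was also shown that $\beta_{n_{i0}}$ has finite rank on $Y\times\Omega_1$, hence on $Y\times\Omega$. Step 2 and (2) now give the case $j=0$.

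*Step 5: the constants $a_0$.*

There are only finitely many different pairings $\beta_e$. Let $R\le Y$ be the intersection of the left kernels of those of finite rank. It has finite index and does not depend on $L$. For $h\in R$, replacing $t_0$ by $t_0h$ multiplies $\gamma(t)$ by $[h,a_0]$. So $L$ is determined by the homomorphism $[\,\cdot\,,a_0]$ on $R$ together with the sets $\{\gamma(t):t_0=x\}\subseteq G'$, for $x$ in a transversal of $R$. The rigid languages therefore give infinitely many different homomorphisms $[\,\cdot\,,a_0]$ on $R$.

For $u\in\Omega_1\cap R$, the factor in (3) is $[u,a_0]\beta_d(u,t_0)$. By Step 2, $\beta_d$ has finite rank on $(\Omega_1\cap R)\times G$. Its left kernel $\Omega_2$ has finite index in $\Omega$ and does not depend on $L$. By (3), $L[\Omega_2,a_0]=L$, so by rigidity $a_0$ centralises $\Omega_2$.

Let $U$ be the centraliser of $\Omega$ in $Y$. It has finite index in the centraliser of $\Omega_2$ in $G$, which contains all the constants $a_0$. Hence the commutator pairing has infinite rank on $U\times R$, and so on $U\times G$.

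*Step 6: the contradiction.*

Take $N$ and $U_0$ from Lemma 9 for this last pairing. Let $D$ be a tell-tale for $LN$ in $\mathbf{Pat}^{|N|}(G)$. For each $g\in D$ choose $y_g$ with $g\in y_g^nG'$, and let $U_1$ be the centraliser of all $y_g$ in $U_0$. By Step 1 and Lemma 9(b), some $x\in X_N$ satisfies $[U_1,x]=N$. For each $z\in N$ choose $b_z\in U_1$ with $[b_z,x]=z^{-1}$, and put
$$J=\bigcup_{z\in N}L(\pi\cdot z\cdot[b_z,x_0]).$$
As each $b_z$ centralises $\Omega$, one has $J_y=\bigcup_{z\in N}L_y\,z\,[b_z,y]$ for all $y\in G$. Thus $J\subseteq LN$. Further, $J_{y_g}=L_{y_g}N$ for $g\in D$, while $J_x=L_x\ne L_xN$. So $D\subseteq J\subsetneq LN$, contradicting the choice of $D$. □

For automatic groups, finiteness in each degree can be made uniform in the degree.

**Proposition 11.** *Let $G$ be automatic, with $G'$ and all $\mathcal L_n(G)$ finite. There is a regular nilpotent normal subgroup $R$ of finite index such that every language of degree $n$ is a union of at most $|G'|\cdot|G:R|$ cosets of $R^n$.*

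**Proof.** The centre of a two-generated subgroup of $G$ has index at most $|G'|^2$ in it. By Fact 3(a), $x\mapsto x^M$ is therefore a homomorphism into $Z(G)$ whenever $(|G'|^2)!$ divides $M$. Let $T/G'$ be the torsion subgroup of $G/G'$. By Proposition 7, such an $M\ge1$ can be chosen so that $\Delta=\{u^M:u\in T\}$ is divisible.

First let $1\le n\le M$, and let $K_n$ consist of the $g$ with $gL=L$ for all $L\in\mathcal L_n(G)$. This is a regular normal subgroup of $G$, of finite index in $P_n$. For finite $E\subseteq G$, let $H_E$ be the centraliser of $E$ modulo $K_n$. Choose $E$ so that the finite set $\{h^nK_n:h\in H_E\}$ is minimal, and put $R_n=H_E$.

Let $h\in R_n$, let $\pi$ be a normal pattern of degree $n$ and let $t$ be a substitution. By minimality, some $h'$ with $h'^nK_n=h^nK_n$ commutes modulo $K_n$ with all $t_i$ and all constants of $\pi$. Replacing $t_0$ by $t_0h'$ shows that $h^n\pi(t)\in K_nL(\pi)=L(\pi)$.

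Let $R$ be the intersection of $R_1,\dots,R_M$ and the second centre. It is regular, nilpotent and of finite index. It is normal because it lies between the centre and the second centre.

Now let $n\ge1$ be arbitrary and let $\pi=x_0^n\gamma$ be normal. Write $n=r+j$ with $1\le r\le M$ and $M\mid j$, and put $\rho=x_0^r\gamma$. Given $h\in R$ and $t$, there is $t'$ with $\rho(t')=h^r\rho(t)$. Reducing modulo $G'$ gives $t_0'=ht_0u$ with $u\in T$. Since taking $j$-th powers is a homomorphism into the centre,
$$\pi(t')=(t'_0)^j\rho(t')=h^n\pi(t)u^j.$$
Choose $\delta\in\Delta$ with $\delta^n=u^{-j}$. Replacing $t'_0$ by $t'_0\delta$ yields the value $h^n\pi(t)$.

So every language of degree $n$ is a union of cosets of $R^n$; for $n=0$ this is trivial. The language lies in one coset of $P_n$. As $P_n/R^nG'$ is a quotient of $G/R$,
$$|P_n:R^n|\le|G'|\cdot|G:R|.\tag{4}$$
This gives the stated bound. □

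## 6 Learning bounded unions of patterns

It remains to show that the cosets occurring in Proposition 11 can be handled by a learner.

**Proposition 12.** *Let $R$ be a regular nilpotent subgroup of an automatic group $G$, with $R'$ finite. The class of cosets $gR^n$, for $g\in G$ and $n\ge0$, has finite elasticity. Given a finite nonempty set $D$ and an element $x$, one can decide whether some such coset contains $D$ but not $x$.*

**Proof.** For $g\in R$ and a prime $p$, define the height $h_p(g)=\sup\{j:g\in R^{p^j}\}$. For $n\ge1$, the nilpotent group $R/R^n$ is the direct product of its Sylow subgroups. So $g\in R^n$ iff $h_p(g)\ge j$ for all prime powers $p^j$ dividing $n$.

Take $B$ and $\Pi$ from Proposition 7 for $R/R'$, and add the prime divisors of $|R'|$ to $\Pi$. Given $g$ with image $\bar g$ in $R/R'$, a search finds a $\Pi$-number $u$ with $u\bar g\in B$, together with the coordinates of $u\bar g$ in a fixed basis. There are two cases.

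- If $u\bar g=0$, the order of $g$ is a $\Pi$-number, so $h_p(g)=\infty$ for all $p\notin\Pi$.
- Otherwise, for $p\notin\Pi$, the condition $h_p(g)\ge j$ implies $u\bar g\in p^jB$. So $h_p(g)$ is finite, and it is $0$ unless $p$ divides all the coordinates.

Suppose elements $g_0,g_1,\dots$ and a sequence of cosets violate finite elasticity. After a translation, $g_0=\varepsilon$ and the cosets are subgroups $R^{n_j}$. Then $g_1\ne\varepsilon$, so $n_j\ge1$ for $j\ge2$. The functions $p\mapsto\min_{i<j}h_p(g_i)$, for $j\ge2$, form a strictly decreasing sequence. But by the two cases, from some point on only finitely many coordinates can change, and each can decrease only finitely often. This is a contradiction.

Next it is shown that heights are computable. The regular sets of products of $i$ many $n$-th powers become constant as $i$ grows, since $R'$ is finite and the $n$-th powers form a subgroup modulo $R'$. Equality of consecutive sets is decidable, so an automaton for $R^n$ can be computed from $n$. It therefore suffices to enumerate, for each $p\in\Pi$, the elements of infinite $p$-height.

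Let $T$ be the torsion subgroup of $R$. The chain $R^{p^j}\cap T$ is constant from some $j_0$ on. Indeed, its intersections with the finite group $R'$ stabilise, and its images $p^j(T/R')$ stabilise by Proposition 7. It follows that $h_p(g)=\infty$ iff $g\in R^{p^{j_0}}$ and $gT$ has infinite $p$-height in $R/T$. The group $R/T$ is torsion-free Abelian of finite rank, and its elements of infinite $p$-height form a subgroup closed under roots. They are thus exactly the elements with a positive power in a certain finitely generated subgroup. This gives the enumeration.

For the decision problem, translate so that $\varepsilon\in D$. If $D\not\subseteq R$, the answer is no. If $D\subseteq R$ and $x\notin R$, it is yes. Otherwise it is yes iff $D=\{\varepsilon\}\ne\{x\}$ or $h_p(x)<\min_{g\in D}h_p(g)$ for some $p$. The description of the heights above makes this decidable. □

**Theorem 13.** *For every automatic group $G$, the following are equivalent.*

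(a) *For all $m$, the class $\mathbf{Pat}^m(G)$ is* **Ex**-*learnable.*

(b) *For all $m$, the class $\mathbf{Pat}^m(G)$ has a recursive iterative learner with a class-preserving hypothesis space.*

(c) *$\mathbf{Pat}(G)$ has finite elasticity.*

(d) *For each $n\ge0$, only finitely many pattern languages of degree $n$ contain $\varepsilon$.*

(e) *$G$ has a normal subgroup $R$ of finite index such that, for each $n\ge0$, every pattern language of degree $n$ is a finite union of cosets of $R^n$.*

*These conditions imply that $G'$ is finite. If they fail, some $\mathbf{Pat}^m(G)$ cannot be learnt even by a non-recursive learner.*

**Proof.** By Fact 2, each of (a), (b) and (c) implies the tell-tale condition for all $\mathbf{Pat}^m(G)$, and so does the existence of non-recursive learners. Then $G'$ is finite by Theorem 8, and Proposition 10 gives (d).

If (e) holds, then $L([x,y])$ is finite, so $G'$ is finite. The bound (4), which holds for any normal subgroup of finite index, gives (d).

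Assume (d). By Theorem 8, $G'$ is finite. So Proposition 11 provides a subgroup $R$ satisfying (e). Fix $m$, put $k=m|G'||G:R|$, and let $\mathcal C$ be the class of unions of at most $k$ cosets of groups $R^n$, where $n$ may vary. Then $\mathbf{Pat}^m(G)\subseteq\mathcal C$, and $\mathcal C$ has finite elasticity by Proposition 12 and Fact 2(c). This gives (c). It remains to prove (b), which implies (a).

Say that a finite set $D$ *forces* $x$ if every member of $\mathcal C$ containing $D$ contains $x$. For nonempty $D$, this fails iff $D$ splits into at most $k$ parts, each contained in a coset $gR^n$ omitting $x$. So forcing is decidable by Proposition 12.

If $R^n$ is finite for some $n\ge1$, then $R$ has finite exponent. Hence only finitely many different groups $R^n$ are finite, and some number $b$ bounds the sizes of the finite members of $\mathcal C$.

Let $L_0,L_1,\dots$ be an effective list of $\mathbf{Pat}^m(G)$. Inclusion between its members is decidable by Fact 1. The hypotheses are pairs $(D,e)$, where $D$ is finite and the pair denotes $L_e$. The learner starts with $(\emptyset,0)$. On datum $x$, with $|\#|=0$, it applies the first rule that fits.

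1. If $x\notin D\cup\{\#\}$, and either $|D|\le b$ or $D$ does not force $x$, it moves to $(D\cup\{x\},0)$.
2. If $D\not\subseteq L_e$, or $|D|\le b$ and $L_e\ne D$, or some $j\le|x|$ satisfies $D\subseteq L_j\subsetneq L_e$, it moves to $(D,e+1)$.
3. Otherwise it keeps $(D,e)$.

Consider a text for $L\in\mathbf{Pat}^m(G)$. By finite elasticity, rule 1 is used only finitely often. The final set $D$ forces every element of $L$, so $L$ is the least member of $\mathbf{Pat}^m(G)$ containing $D$. If $L$ is finite, then $D=L$ and $|D|\le b$. If $L$ is infinite, then $|D|>b$ and arbitrarily long data keep arriving. In both cases, once $D$ is final, rule 2 eventually discards each incorrect index and never discards a correct one. So the learner converges to a correct hypothesis. □

The criterion becomes particularly simple for groups which are Abelian by finite. These include all finitely generated automatic groups [18].

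**Theorem 14.** *Let $G$ be an automatic group with an Abelian subgroup of finite index. The conditions of Theorem 13 hold iff $G'$ is finite, and this can be decided from an automatic presentation. In particular, they hold for every automatic Abelian group. If $G$ is finitely generated, they are also equivalent to* **Ex**-*learnability of $\mathbf{Pat}(G)$.*

**Proof.** Let $A$ be the Abelian subgroup, and suppose $G'$ is finite. The centraliser in $A$ of a transversal of $A$ is central in $G$ and has finite index. So $Z=Z(G)$ has finite index. A pattern $\pi$ of degree $n$ generates the union of the cosets $\pi(t)Z^n$, where the entries of $t$ range over a transversal of $Z$. Thus (e) holds.

The converse and the last assertion follow from Theorem 8. By Fact 3(b), $G'$ is finite iff the regular set of commutators is finite, which is decidable. □

In general, the criterion lies strictly between finiteness of $G/Z(G)$ and finiteness of $G'$. The following observation is used here and in the next section. *In a $p$-group of nilpotency class two, a pattern whose degree $n$ is prime to $p$ generates the whole group.* Indeed, its language maps onto $G/G'$ and is invariant under multiplication by $z^n$ for all $z\in G'\le Z(G)$.

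**Example 15.** For $q\in\{3,9\}$, let $G_q$ consist of the triples $(u,v,z)$, where $u,v$ are finitely supported sequences over $\mathbb Z/q$ and $z\in\mathbb Z/3$, with
$$(u,v,z)(u',v',z')=\Bigl(u+u',\ v+v',\ z+z'+\sum_iu_iv'_i\Bigr).$$
Both groups are automatic of class two, with commutator subgroup of order $3$. The cube of $(u,v,z)$ is $(3u,3v,0)$. The group $G_3$ is the well-known infinite extra-special group of exponent $3$; see [16].

The centre of $G_3$ has infinite index. Yet each pattern language over $G_3$ is the whole group or lies in a coset of $G_3'$, so (d) holds.

In $G_9$, an element is central iff its cube is $\varepsilon$. Hence $L(x^3[x,y])$ is the infinite group $P_3=L(x^3[y,y'])$ with the two nontrivial elements of $G_9'$ removed. Every finite subset of $P_3$ lies in a translate of this proper subset by an element of $P_3$. So $P_3$ has no tell-tale, and even $\mathbf{Pat}(G_9)$ is unlearnable.

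## 7 Small unions and iterative learning

For finitely generated automatic groups, the case $m=1$ decides all others. This section shows that in general no fixed $m$ does.

For an odd prime $p$, let $S$ be the non-Abelian group of order $p^3$ and exponent $p$. For $p=2$, let
$$S=\langle a,b\mid a^4=b^4=\varepsilon,\ b^{-1}ab=a^{-1}\rangle.$$
In both cases $S'$ is central of order $p$, and there is a surjective homomorphism $(\lambda,\mu):S\to(\mathbb Z/p)^2$ with kernel $Z(S)$. Let $W$ be the group of finitely supported sequences over $\mathbb Z/p$. Define $\Gamma_p$ on $S\times W\times W\times W$ by
$$(s,u,v,w)(s',u',v',w')=(ss',\ u+u',\ v+v',\ w+w'+\lambda(s)u'+\mu(s)v').$$
This group is automatic: write $s$ first, followed by the three sequences in parallel. Identify $S$ and $W$ with the first and last coordinates. The commutator of the two displayed factors is
$$([s,s'],\ 0,\ 0,\ \lambda(s)u'+\mu(s)v'-\lambda(s')u-\mu(s')v).$$
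So $\Gamma_p$ has class two and $\Gamma_p'=S'W$. Its exponent is $p$ for odd $p$, and $4$ for $p=2$.

**Lemma 16.** *The languages of degree $0$ over $\Gamma_p$ are exactly the cosets of $S'W$ and the cosets of finite subgroups of $W$.*

**Proof.** Call $g=(s,u,v,w)$ *active* if $s\notin Z(S)$. Then $L([x,g])$ is $S'W$ if $g$ is active, and the span of $u,v$ in $W$ otherwise. Products and translates give all the listed sets.

Conversely, write a pattern of degree $0$ as in Step 3 of Proposition 10. Here the second centre is the whole group. If some $\ell_i(t)$ is active, (2) shows that the language is a coset of $S'W$. Otherwise no $a_i$ is active and $p$ divides all $n_{ij}$. The language is then a coset of the product of the finite groups $L([x_i,a_i])$. □

**Theorem 17.** *For every prime $p$, the class $\mathbf{Pat}^m(\Gamma_p)$ is* **Ex**-*learnable iff $m<p$.*

**Proof.** The sets $S'E$, for finite subgroups $E\le W$, belong to $\mathbf{Pat}^p(\Gamma_p)$, and every finite subset of $S'W$ lies in one of them. So the tell-tale condition fails for $m\ge p$. For $m<p$ it suffices, by Fact 2(b), to find tell-tales.

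Let $p$ be odd. As the exponent is $p$, each pattern language $L$ is $\Gamma_p$ or has degree $0$. If $L$ is finite, put $D_L=L$. If $L=gS'W$, put $D_L=gS'$. If $L=\Gamma_p$, let $D_L$ consist of $p$ elements from distinct cosets of $S'W$. By Lemma 16 and the pigeonhole principle, a union of fewer than $p$ pattern languages containing $D_L$ contains $L$. So unions of the sets $D_L$ are tell-tales.

Let $p=2$. The square of $(s,u,v,w)$ is $(s^2,0,0,\lambda(s)u+\mu(s)v)$. Central elements of $S$ have square $\varepsilon$, and the others have square $a^2$ or $b^2$. Thus
$$Q=L(x^2)=\{\varepsilon\}\cup a^2W\cup b^2W.$$
This set lies in the central subgroup $Z=\langle a^2,b^2\rangle W$, and $QQ=QS'W=Z$.

A pattern of even degree can be collected into a constant, squares of distinct variables and commutators. If $x_i^2$ occurs, the factors involving $x_i$ combine to $x_i^2[x_i,\ell]=(x_i\ell)^2\ell^{-2}$, where the pattern $\ell$ does not contain $x_i$. Substituting $x_i\ell^{-1}$ for $x_i$ writes the language as $Q$ times the language of a pattern of even degree in fewer variables. By induction and Lemma 16, the pattern languages are $\Gamma_2$ and the translates of
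$$E,\qquad S'W=W\cup a^2W,\qquad QE=E\cup a^2W\cup b^2W,\qquad Z,$$
where $E$ ranges over the finite subgroups of $W$.

These four kinds of sets meet exactly $1$, $2$, $3$ and $4$ cosets of $W$, respectively. So five elements from distinct cosets of $W$ form a tell-tale for $\Gamma_2$. For any other language, take all of each finite intersection with a coset of $W$, and one element of each infinite intersection. A pattern sublanguage containing this set is of the same kind, and hence is the whole language. □

**Theorem 18.** *The class $\mathbf{Pat}(\Gamma_2)$ is* **Ex**-*learnable, but it has no iterative learner for any hypothesis space.*

**Proof.** Learnability is part of Theorem 17. Suppose there is an iterative learner, and let $\sigma$ be a locking sequence for $W\cup a^2W$. Choose finite subgroups $E_1\subsetneq E_2$ of $W$ such that $E_1$ contains all elements of $W$ occurring in $\sigma$. Let $\tau$ list $E_2$, and let $T$ be a text for $QE_1$.

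Then $\sigma T$ is a text for $QE_1$, and $\sigma\tau T$ is a text for the different pattern language $QE_2$. The learner has the same hypothesis after $\sigma$ as after $\sigma\tau$. Being iterative, it behaves identically on the rest of the two texts, and so fails on one of them. □

## 8 Conclusion and Future Work

This article characterised the automatic groups over which all bounded unions of pattern languages are learnable, and showed that iterative learners then suffice. Table 1 summarises the results.

| Automatic group $G$ | $\mathbf{Pat}(G)$ learnable | All $\mathbf{Pat}^m(G)$ learnable |
|---|---|---|
| Centre of finite index | Yes, iteratively | Yes, iteratively |
| $G'$ finite | Depends on $G$ | Iff Theorem 13(e) holds, and then iteratively |
| $G'$ infinite | Depends on $G$ | No |
| Finitely generated, $G'$ infinite | No | No |

**Table 1.** Learnability of pattern languages and their bounded unions.

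Two questions remain open. Can the conditions of Theorem 13 be decided from an arbitrary automatic presentation? Is there an algebraic description of the automatic groups for which $\mathbf{Pat}^m(G)$ is learnable for one given $m$?
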